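# Information-theoretic Limits of Encoder Learning in (VQ-)VAEs: The Cost of Beating Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent generalization bounds for encoder–decoder models charge for the mutual information $I(\phi;S)$ between the encoder and the training set, and leave the decoder free. They do not say how much of this information a useful encoder needs, or what it gains by acquiring it. We answer both questions. Consider $n\ge d$ samples of $d$-dimensional data made of i.i.d. smooth components in an unknown orthonormal basis. If $I(\phi;S)=o(d^3/n)$, then no encoder, discrete or continuous, has an asymptotically better rate–distortion trade-off than the addition of white Gaussian noise, even when the decoder knows the data distribution. Once $n$ exceeds a constant multiple of $d$, $O(d^3/n)$ nats suffice to approach Shannon's limit. We also show that any VAE with a bounded decoder can be converted, without data, into one with a fixed Gaussian-noise encoder whose loss is at most $e/(e-1)$ times larger at every input. No encoder below the information threshold has a better worst-case constant. For finite codebooks, the exact worst-case price is a factor $a$ in rate together with a factor $a/(a-1)$ in distortion.

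## 1 Introduction

Variational autoencoders (VAEs) [1] and vector-quantized (VQ) VAEs [2] learn an encoder that maps data to latent variables (LVs) and a decoder that maps them back. Information-theoretic (IT) generalization analysis [3] has recently been used to separate the roles of the two networks. Sefidgaran et al. [4] obtained decoder-independent bounds for classification, and Futami and Fujisawa [5] developed such bounds for reconstruction in VQ-VAEs. In the latter analysis, the learned parameters are charged through $I(\phi;S)$, the information that the encoder retains about the training set. This suggests limiting the encoder and letting an expressive decoder do the work.

How far can that advice be followed? At one extreme, the encoder retains nothing. Diffusion-based compression operates there: its encoder only adds white Gaussian noise, and it performs well in practice [6]. One could hope to do better with a designed quantizer, a frozen random network, or a network with a small trainable part. A generalization bound cannot decide this, because it controls the gap between training and test losses but neither loss itself.

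We prove that none of these alternatives improves on noise for data made of independent components in an unknown basis. Below an information threshold of order $d^3/n$, the Gaussian channel is optimal among **all** encoders (Theorem 1). There is no assumption on the architecture, the latent space, or the training algorithm. The Gaussian performance is attained with no information at all, and information of order $d^3/n$ suffices to approach Shannon's limit (Theorem 2).

Finally, we determine what is gained by crossing the threshold. A single fixed encoder is within a factor $e/(e-1)\approx1.58$ of every trained VAE, at every input and in every dimension (Theorem 3). This constant and its counterpart for finite codebooks are optimal (Theorem 4).

## 2 Background

This section defines the models, two performance benchmarks, and the learning problem.

**Notations:** Logarithms are natural. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms, and $f\#\mu$ for a pushforward. The letter $N$ denotes an independent standard Gaussian vector. Latent and parameter spaces are standard Borel.

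### 2.1 Encoders, rate and distortion

A model consists of an encoder $q(dz|x)$ from $\mathbb R^d$ to a latent space $\mathcal Z$, a prior $\pi$ on $\mathcal Z$, and a decoder $g:\mathcal Z\to\mathbb R^d$. For $\beta>0$, its loss is

$$\ell_\beta(x;q,\pi,g):=\mathrm{KL}(q(\cdot|x)\|\pi)+\beta\,\mathbb E_{q(Z|x)}\|x-g(Z)\|^2 .$$

This is the negative evidence lower bound for a Gaussian decoder, without its normalizing constant. For a VQ-VAE, $\mathcal Z$ is finite and $|\mathcal Z|$ counts all token sequences.

To evaluate an encoder on $X\sim\mathcal D$, we give it the best prior and decoder:

$$\mathsf R(q,\mathcal D):=I(X;Z),\qquad \mathsf D(q,\mathcal D):=\mathbb E\|X-\mathbb E[X|Z]\|^2,\qquad \mathcal L_\beta:=\mathsf R+\beta\mathsf D .$$

Thus $\mathcal L_\beta(q,\mathcal D)=\inf_{\pi,g}\mathbb E\,\ell_\beta(X;q,\pi,g)$.

### 2.2 Shannon's benchmark and the Gaussian benchmark

Let $X\sim P$ have a finite second moment. The best performance of any encoder is

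$$\mathcal L^*_\beta(P):=\inf_q\mathcal L_\beta(q,P),\qquad D^*_P(r):=\inf\{\mathsf D(q,P):\mathsf R(q,P)\le r\}.$$

The Gaussian encoder outputs $\sqrt sX+N$ for some $s\ge0$. Denote its rate by $I_P(s)$ and its distortion by $M_P(s)$. The function $M_P$ is continuous and nonincreasing, and $I_P'=M_P/2$ [7]. Define

$$\mathcal L^{\rm G}_\beta(P):=\inf_{s\ge0}\{I_P(s)+\beta M_P(s)\},\qquad D^{\rm G}_P(r):=\inf\{M_P(s):I_P(s)\le r\}.$$

### 2.3 Data model and encoder information

**Assumption 1.** $P$ is the law of $B+G$ on $\mathbb R^k$, where $B$ is bounded and centered, and $G$ is an independent centered Gaussian vector with positive definite covariance.

The Gaussian part may be arbitrarily small. For $d=kL$ and an orthogonal matrix $U$, let $\mathcal D_U:=U\#P^{\otimes L}$. The data thus consist of $L$ independent components in the basis $U$. For every $U$, the benchmarks of $\mathcal D_U$, measured per component, equal those of $P$.

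A *learner* is a randomized map from $S\sim\mathcal D_U^{\otimes n}$ to a parameter $\phi$, which specifies an encoder $q_\phi$. The parameter includes any codebook or random seed used by the encoder. The learner may know $P$, $L$ and $n$, but not $U$. We draw $U$ from the Haar measure on $SO(d)$ and write

$$\mathcal I_u:=I(\phi;S\,|\,U=u),\qquad \mathcal I:=\mathbb E\,\mathcal I_U .$$

The quantity $\mathcal I_u$ is the usual $I(\phi;S)$ for the fixed data distribution $\mathcal D_u$.

### 2.4 Limitation of existing analyses

For reconstruction losses bounded by $\Delta$, Futami and Fujisawa [5, Section 4.1] state a generalization bound of the form

$$3\Delta\sqrt{\frac{I(\phi;S)+\text{(LV term)}}{n}}+\frac{\Delta}{\sqrt n}. \tag{1}$$

It leaves open whether a good encoder with small $I(\phi;S)$ exists. Known comparisons between quantization and Gaussian noise treat specific codes, such as dithered lattices [8, 9] and random spherical codes [10]. Settling the question requires a converse that holds for every encoder.

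## 3 Optimality of Gaussian noise below the information threshold

We first state the converse and then show that it is tight. The proofs are in Appendices C and D.

### 3.1 Main result

**Theorem 1.** *Let $P$ satisfy Assumption 1, and let $\beta,r,\epsilon>0$. There exist $c>0$ and $L_0$ such that the following holds for all $L\ge L_0$ and all $n$. Suppose that a learner satisfies*

$$\mathcal I\le \frac{c\,d^3}{n+d}\qquad\text{or}\qquad I(\phi;U)\le c\,d^2. \tag{2}$$

*(a) For any latent space,*
$$\tfrac1L\,\mathbb E\,\mathcal L_\beta(q_\phi,\mathcal D_U)\ge\mathcal L^{\rm G}_\beta(P)-\epsilon .$$

*(b) If $|\mathcal Z|\le e^{rL}$, then*
$$\tfrac1L\,\mathbb E\,\mathsf D(q_\phi,\mathcal D_U)\ge D^{\rm G}_P(r)-\epsilon .$$

The decoder and prior here may depend on the true distribution, so the bounds apply however they are trained. The second condition in (2) covers every encoder whose trainable part has $o(d^2)$ bits. Its frozen part and its training set may be arbitrarily large.

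**Why the LVs behave like Gaussian noise:** Consider the decoder's posterior over two components. After a vanishing fraction of the other components is revealed, this posterior is almost a product measure. An encoder satisfying (2) cannot tell how the axes of these two components are oriented within their joint subspace. Its likelihood must therefore factorize in several rotated frames at once. By the Kac–Bernstein theorem, only an isotropic Gaussian likelihood does so.

**Remark 1.** For $P=\mathcal N(0,\mathrm{diag}(\lambda_1,\dots,\lambda_k))$, the curve $D_P^{\rm G}$ is given by

$$r=\tfrac12\sum_i\log(1+s\lambda_i),\qquad D=\sum_i\frac{\lambda_i}{1+s\lambda_i}.$$

Unless all the $\lambda_i$ are equal, this is strictly worse than reverse water-filling at every $r>0$.

### 3.2 Tightness and consequences for IT bounds

**Theorem 2.** *Let $P$ satisfy Assumption 1, and let $\beta,r,\epsilon>0$. There exist $C$ and $L_0$ such that the following learners exist for all $L\ge L_0$. Their guarantees hold for every fixed $U\in SO(d)$.*

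*(i) A learner that ignores $S$ attains $\mathbb E\mathcal L_\beta\le L(\mathcal L^{\rm G}_\beta(P)+\epsilon)$. Another attains $\mathbb E\mathsf D\le L(D_P^{\rm G}(r)+\epsilon)$ with $|\mathcal Z|\le e^{rL}$.*

*(ii) If $n\ge Cd$, a learner with $\mathcal I_U\le Cd^3/n$ attains $\mathbb E\mathcal L_\beta\le L(\mathcal L^*_\beta(P)+\epsilon)$. Another attains $\mathbb E\mathsf D\le L(D_P^*(r)+\epsilon)$ with $|\mathcal Z|\le e^{rL}$ and the same information bound. Both learn their decoders from $S$, and their expected generalization gap per component is at most $Cd/n$.*

**Explanation of Theorem 2:** Part (i) and Theorem 1 identify $D^{\rm G}_P$ as the exact distortion–rate function of untrained encoders. Part (ii) uses a VQ-VAE with a learned orthogonal transform and a shared codebook. Whenever the two benchmarks differ, improving on noise by a fixed margin therefore costs the same order of information as approaching Shannon's limit.

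**Comparison with Eq. (1):** Suppose that $D^{\rm G}_P(r)>D^*_P(r)$ and $d\ll n\ll d^{3/2}$. The learner in (ii) is nearly optimal, and its generalization gap per component vanishes. However, *every* learner with $e^{rL}$ codes that beats $D^{\rm G}_P(r)$ by a fixed margin has

$$\mathcal I/n\gtrsim d^3/n^2\to\infty .$$

In this regime, removing the decoder from an IT bound does not make $I(\phi;S)/n$ small for any encoder that improves on noise.

## 4 The gain from learning the encoder

We now bound the distance between the two benchmarks for arbitrary data. The proofs are in Appendix E.

Define a fixed encoder $q^\circ$ as follows. Draw $u\in[0,1]$ with density $e^u/(e-1)$, and output

$$Z=(u,\sqrt{2\beta u}\,x+N).$$

**Theorem 3.** *For every model $(q,\pi,g)$ with bounded $g$, there exist a prior $\pi^\circ$ and a decoder $g^\circ$, determined by $\pi$, $g$ and $\beta$ alone, such that*

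$$\ell_\beta(x;q^\circ,\pi^\circ,g^\circ)\le\frac e{e-1}\,\ell_\beta(x;q,\pi,g)\qquad\text{for every }x\in\mathbb R^d. \tag{3}$$

*Moreover, every $P$ with a finite second moment satisfies, for all $r>0$ and $a>1$,*

$$\mathcal L^{\rm G}_\beta(P)\le\frac e{e-1}\mathcal L^*_\beta(P),\qquad D^{\rm G}_P(ar)\le\frac a{a-1}D^*_P(r). \tag{4}$$

Since (3) is pointwise, it holds on training and test data simultaneously. Neither constant can be improved.

**Theorem 4.** *For every $\beta>0$ and $\alpha<e/(e-1)$, some $P$ satisfying Assumption 1 has $\mathcal L^{\rm G}_\beta(P)>\alpha\mathcal L^*_\beta(P)$. For every $a>1$ and $\alpha<a/(a-1)$, some such $P$ and some $r>0$ have $D^{\rm G}_P(ar)>\alpha D^*_P(r)$.*

By Theorem 1, these examples apply to every learner below the threshold. The worst-case price of leaving the encoder untrained is thus exactly $e/(e-1)$, and $q^\circ$ is minimax optimal over all dimensions and distributions. For finite codebooks, doubling the rate brings an untrained encoder within twice the optimal distortion, and in the worst case no closer.

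## 5 Conclusion and limitations

For independent components in an unknown basis, an encoder is no better than white Gaussian noise until it retains order $d^3/n$ nats about its training set. That order of information already suffices for nearly optimal compression. For arbitrary data, learning the encoder reduces the loss by a factor of at most $e/(e-1)$.

**Limitation:** Theorem 1 concerns rotated product distributions with a Gaussian part, and its constant $c$ comes from a compactness argument. It gives no lower bound on the supersample conditional mutual information, which can be much smaller than $I(\phi;S)$. All results use squared error and ignore computation. In Theorem 2(i), the decoder is given the data distribution.

## Appendix A. Additional discussion and related work

### A.1 Comparison with existing results

Theis et al. [6] showed that isotropic noise is generally suboptimal, and observed that it is nearly optimal on their examples. Classical universal quantization [8] loses an additive constant per dimension, which says little when the total rate is much smaller than $d$. Theorem 3 is multiplicative and dimension-free.

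Kipnis and Reeves [10] proved that random spherical codes act like Gaussian noise. The decoupling principle [12, 13] describes random linear and generalized linear observations through a scalar Gaussian channel. Proposition 1 below gives a conclusion of this kind for arbitrary encoders, including partly trained ones. Harbuzova et al. [11] study the opposite asymmetry, in which only the encoder knows the distortion measure.

Lower bounds on $I(\phi;S)$ are known for convex optimization [14] and classification [15]. To our knowledge, neither the optimal compression performance under such a constraint nor the constant $e/(e-1)$ was previously known.

### A.2 Sources of the proof techniques

Lemma 1 is a strong data processing inequality in the spirit of [15]. It bounds Fisher information by mutual information, as in [16]. Revealing components to remove dependence is the pinning method [17]. The auxiliary variable in Appendix C.2 follows Wyner–Ziv theory [18] and the change-of-measure argument of [19].

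Appendix D uses correlated sampling with hashing [20] and the information–generalization identity for Gibbs algorithms [21]. Appendix E uses the mismatched estimation formula [22] and a standard rate–distortion bound on Gaussian mutual information (compare [23]). The exponential density of $u$ is the one used in randomized ski rental [24].

## Appendix B. Standard facts

**(F1)** For $d\ge3$, $SO(d)$ with the Frobenius metric has Ricci curvature $(d-2)/4$ [25]. Hence its Haar measure $\nu$ satisfies

$$\mathrm{Ent}_\nu(f)\le\frac2{d-2}\int\frac{\|\nabla f\|_F^2}{f}\,d\nu,\qquad W_2^2(\mu,\nu)\le\frac8{d-2}\mathrm{KL}(\mu\|\nu)$$

for positive $C^1$ functions $f$ and probability measures $\mu$. Optimal couplings can be chosen measurably in $\mu$ [26, Chapters 5, 21 and 22].

**(F2)** Under Assumption 1, $P$ satisfies a logarithmic Sobolev inequality [27]. Hence every $A$-Lipschitz function is sub-Gaussian under $P^{\otimes L}$, with variance proxy $C_PA^2$ for all $L$.

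**(F3)** If a loss is sub-Gaussian with variance proxy $v$ for every parameter value, the expected generalization gap is at most $\sqrt{2vI(\phi;S)/n}$ [3].

**(F4)** (Kac–Bernstein [28, Chapter 5].) If real variables $A_1,A_2$ are independent, and $A_1+A_2$ is independent of $A_1-A_2$, then both are Gaussian, possibly degenerate.

We also use three elementary facts:

- The maps $\rho\mapsto\mathrm{KL}(\rho\|P)$ and $\rho\mapsto\mathrm{Var}(\rho):=\frac12\iint\|x-y\|^2\rho(dx)\rho(dy)$ are weakly lower semicontinuous.
- Random probability measures are tight if their mean measures are tight.
- If two joint laws are $\delta$-close in total variation, their conditional laws are $2\delta$-close on average.

## Appendix C. Proof of Theorem 1

### C.1 Replacing the true basis by an independent one

Let $\sigma^2$ be the smallest eigenvalue of $\mathrm{Cov}(G)$. A sample from $\mathcal D_U$ can be written as $U\Xi+\sigma N$, where $U,\Xi,N$ are independent and

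$$\mathbb Ee^{\langle v,\Xi\rangle}\le e^{\tau^2\|v\|^2/2}\quad\text{for all }v .$$

Here $\tau>0$ and the constants $C$ in this subsection depend only on $P$. We assume $d\ge3$.

**Lemma 1.** *Every learner satisfies $I(\phi;U)\le C\{1+(n+d)\mathcal I/d\}$.*

*Proof.* The value $I(\phi;U)$ is a supremum over finite quantizations of $\phi$, and quantization does not increase $\mathcal I$. We may therefore assume that $\phi$ takes finitely many values.

Write $S_i=U\Xi_i+\sigma N_i$ and $T:=\sum_{i=1}^nN_i\Xi_i^\top$. Each function $f_j(U):=\Pr(\phi=j|U)$ extends smoothly to all matrices and is either positive or identically zero. Differentiating the Gaussian density gives

$$\nabla f_j(U)=\sigma^{-1}\mathbb E[\mathbf 1_{\phi=j}T\,|\,U].$$

Set $\bar T:=\mathbb E[T|\phi,U]$. By (F1),

$$I(\phi;U)=\sum_j\mathrm{Ent}_\nu(f_j)\le\frac{2\,\mathbb E\|\bar T\|_F^2}{(d-2)\sigma^2}. \tag{5}$$

For $\|A\|_{\rm op}\le1/(2\tau)$, integrating first over the $\Xi_i$ gives

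$$\mathbb Ee^{\langle A,T\rangle}\le\det(\mathrm{Id}-\tau^2AA^\top)^{-n/2}\le e^{n\tau^2\|A\|_F^2}. \tag{6}$$

Apply (6) to $A=vw^\top/(2\tau)$, with $v,w$ in a $1/4$-net of the unit sphere of size at most $9^d$. This yields $\Pr(\|T\|_{\rm op}>t)\le81^de^{n/4-t/(4\tau)}$. With $t_0:=20\tau(n+d)$, it follows that

$$\mathbb E(\|T\|_{\rm op}-t_0)_+^2\le32\tau^2 .$$

By Jensen's inequality, the same bound holds for $\bar T$.

Let $\mathcal K$ be the KL divergence of the conditional law of $(N_i,\Xi_i)_{i\le n}$ given $(\phi,U)$ from its unconditional law. Then $\mathbb E\mathcal K=\mathcal I$. There are two cases.

- If $\|\bar T\|_{\rm op}\le2t_0$, take $A=\bar T/(4\tau t_0)$. The Donsker–Varadhan inequality and (6) give $\langle A,\bar T\rangle\le\mathcal K+n\tau^2\|A\|_F^2$, and hence $\|\bar T\|_F^2\le8\tau t_0\mathcal K$.
- Otherwise, $\|\bar T\|_F^2\le4d(\|\bar T\|_{\rm op}-t_0)_+^2$.

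Thus $\mathbb E\|\bar T\|_F^2\le160\tau^2(n+d)\mathcal I+128\tau^2d$. Substituting into (5) proves the lemma. ∎

**Lemma 2.** *One can couple $(\phi,U)$ with a Haar matrix $V\in O(d)$, independent of $\phi$, such that*

$$\kappa:=\mathbb E\,\mathrm{KL}(\mathcal D_U\|\mathcal D_V)\le C\{1+I(\phi;U)/d\}.$$

*Moreover, the law of $(\phi,U,V)$ is invariant under permutations of the $L$ column blocks of $V$.*

*Proof.* Apply (F1) to the law of $U$ given $\phi$. This gives a Haar matrix $V'\in SO(d)$, independent of $\phi$, with $\mathbb E\|U-V'\|_F^2\le8I(\phi;U)/(d-2)$.

Multiply the first column of $V'$ by an independent uniform sign. The result $V''$ is Haar on $O(d)$, and $\|V''-V'\|_F\le2$. By convexity of the KL divergence,

$$\mathrm{KL}(\mathcal D_U\|\mathcal D_{V''})\le\frac{\mathbb E_\Xi\|(U-V'')\Xi\|^2}{2\sigma^2}\le\frac{\tau^2}{2\sigma^2}\|U-V''\|_F^2 .$$

Finally, obtain $V$ by permuting the blocks of $V''$ uniformly at random. This does not change $\mathcal D_{V''}$. ∎

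### C.2 The posterior marginals are those of a Gaussian channel

**Proposition 1.** *Consider a sequence of learners with $L\to\infty$, $\kappa=o(L)$ and $\mathbb E\mathsf R=O(L)$. Along a subsequence, there is a random variable $s\in[0,\infty)$ such that*

$$\mathbb EI_P(s)\le\liminf\frac{\mathbb E\mathsf R}L,\qquad \mathbb EM_P(s)\le\liminf\frac{\mathbb E\mathsf D}L .$$

*If $|\mathcal Z|\le e^{rL}$, then also $I_P(s)\le r$ almost surely.*

*Proof.* Given $(\phi,U,V)$, draw $X\sim\mathcal D_U$ and $Z\sim q_\phi(\cdot|X)$. Call this joint law $\mathbb Q$. Define $\mathbb P$ in the same way, but with $X\sim\mathcal D_V$. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)=\kappa$. Expectations are under $\mathbb Q$.

Write $Y=V^\top X=(Y_1,\dots,Y_L)$. Under $\mathbb P$, this vector has law $P^{\otimes L}$ and is independent of $(\phi,U,V)$.

**Step 1: Revealing components.** Let

$$\mathcal F_t:=\sigma(\phi,U,V,Z,Y_1,\dots,Y_t),\qquad \rho^t_i:=\mathbb Q_{Y_{t+i}|\mathcal F_t},\qquad c_t:=\mathbb E\,\mathrm{KL}(\rho_1^t\|P).$$

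By Lemma 2, $\mathbb Q$ is invariant under simultaneous permutations of the blocks of $V$ and $Y$. Hence $(\rho^t_i)_{i\le L-t}$ is exchangeable. The chain rule gives

$$\sum_{t=0}^{L-1}c_t=\mathbb E\mathsf R+\kappa,\qquad c_{t+1}-c_t=I(Y_{t+1};Y_{t+2}|\mathcal F_t)\ge0 . \tag{7}$$

Also, $\mathbb E\|Y-\mathbb E[Y|\mathcal F_0]\|^2=\mathbb E\mathsf D$, and further conditioning reduces the expected variance. Therefore

$$c_t\le\frac{\mathbb E\mathsf R+\kappa}{L-t},\qquad \mathbb E\,\mathrm{Var}(\rho_1^t)\le\frac{\mathbb E\mathsf D}L . \tag{8}$$

For fixed $j$, exchangeability and superadditivity of the KL divergence give

$$\mathrm{KL}(\mathbb Q_{Y_{t+1},\dots,Y_{t+j}}\|P^{\otimes j})\le\kappa/\lfloor L/j\rfloor\to0 . \tag{9}$$

**Step 2: Rotations hidden from the encoder.** Let $\Gamma\subset O(2k)$ be the finite set consisting of the identity and the matrices $H$ with

$$H^\top(w_1,w_2)=(w_1+Qw_2,\;w_1-Qw_2)/\sqrt2,$$

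where $Q$ ranges over the $k\times k$ signed permutation matrices. Put $m:=\lceil\sqrt{(\kappa+1)L}\rceil$, so that $\kappa+1=o(m)$ and $m=o(L)$.

Under both laws, draw $H_1,\dots,H_m$ uniformly from $\Gamma$, independently of each other and of everything else. Define

$$W_b:=H_b(Y_{2b-1},Y_{2b}),\qquad V_0:=V\,\mathrm{diag}(H_1^\top,\dots,H_m^\top,\mathrm{Id}).$$

Then $X=V_0(W_1,\dots,W_m,Y_{>2m})$. Let $p$ be the density of $P$, which is positive and continuous, and set

$$p_2:=p\otimes p,\qquad \bar p(w):=\sum_{H\in\Gamma}p_2(H^\top w),\qquad \omega(H|w):=\frac{p_2(H^\top w)}{\bar p(w)} .$$

Finally, let

$$O_b:=(\phi,V_0,Z,W_{<b},H_{>b}),\qquad \mathcal G_b:=\sigma(\mathcal F_{2b-2},H_1,\dots,H_m)=\sigma(O_b,H_{\le b},U).$$

Under $\mathbb P$, the pairs $(H_b,W_b)$ are i.i.d. and independent of $(\phi,V_0,Y_{>2m})$. This is where we use that $V$ is Haar and independent of $\phi$. In addition, $Z$ is generated from $(\phi,X)$ alone, and $U$ is conditionally independent of $(Y,Z)$ given $(\phi,V_0,H_{\le m})$. Two properties of $\mathbb P$ follow:

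1. Given $(\phi,V_0,Z,W_{\le m},H_{>b})$, the law of $H_b$ is $\omega(\cdot|W_b)$.
2. The law of $W_b$ given $\mathcal G_b$ depends only on $(O_b,H_b)$.

We transfer these properties to $\mathbb Q$ by the chain rule for $\mathrm{KL}(\mathbb Q\|\mathbb P)$. First reveal $(\phi,V_0,Z,W_{\le m})$, followed by $H_m,\dots,H_1$. Property 1 and convexity give

$$\sum_{b\le m}\mathbb E\,\mathrm{KL}\big(\mathbb Q_{H_b|O_b,W_b}\,\|\,\omega(\cdot|W_b)\big)\le\kappa . \tag{10}$$

Alternatively, reveal $\mathcal G_1$, followed by $W_1,\dots,W_m$. Among kernels depending only on $(O_b,H_b)$, the true conditional law minimizes the expected divergence. Property 2 therefore gives

$$\sum_{b\le m}\mathbb E\,\mathrm{KL}\big(\mathbb Q_{W_b|\mathcal G_b}\,\|\,\mathbb Q_{W_b|O_b,H_b}\big)\le\kappa . \tag{11}$$

By (7) and (8),

$$\sum_{b\le m}I(Y_{2b-1};Y_{2b}|\mathcal F_{2b-2})\le c_{2m-1}=O(1). \tag{12}$$

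We can thus choose $b=b_L$ for which the summands in (10)–(12) all tend to zero. Put $t:=2b-2=o(L)$, $\rho_i:=\rho^t_i$, $H:=H_b$, and $\lambda:=\mathbb Q_{W_b|O_b}$. Define

$$\Psi(\lambda,H):=H^\top\#\left(\frac{\omega(H|\cdot)\,\lambda}{\int\omega(H|w)\lambda(dw)}\right).$$

By Pinsker's inequality, consecutive measures in the following list are $o(1)$ apart in expected total variation:

$$\rho_1\otimes\rho_2,\qquad \mathbb Q_{H^\top W_b|\mathcal G_b},\qquad \mathbb Q_{H^\top W_b|O_b,H},\qquad \Psi(\lambda,H).$$

The first comparison uses (12) and the independence of $H_{\le m}$ from $(\mathcal F_t,Y)$. The second uses (11). For the third, (10) shows that the law of $(O_b,W_b,H)$ is close to $\mathbb Q_{O_b,W_b}\,\omega(H|W_b)$. Under the latter law, Bayes' rule gives exactly $\Psi(\lambda,H)$.

**Step 3: The form of the posterior.** By (9), the random measures $\lambda$ and $\rho_i$ are tight. Pass to a subsequence along which all finite-dimensional laws of $(\lambda,H,\rho_1,\rho_2,\dots)$ converge, and keep the same symbols for the limit.

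Since $\omega(H|\cdot)$ is bounded, positive and continuous, $\Psi$ is weakly continuous. Step 2 therefore implies that, almost surely in the limit,

$$\rho_1\otimes\rho_2=\Psi(\lambda,H),\qquad \Pr(H=H'|\lambda)=\int\omega(H'|w)\lambda(dw)>0\quad(H'\in\Gamma).$$

The second identity follows from (10). As every $H'$ has positive conditional probability, $\Psi(\lambda,H')$ is almost surely a product measure **for every** $H'\in\Gamma$.

Choose $\xi>0$ such that $e^{-\xi\|x\|^2}/p(x)$ is bounded. Let $\eta$ be the probability measure proportional to $e^{-\xi\|w\|^2}\bar p(w)^{-1}\lambda(dw)$. For every $H'\in\Gamma$,

$$(H'^\top\#\eta)(dy)\;\propto\;\frac{e^{-\xi\|y\|^2}}{p_2(y)}\,\Psi(\lambda,H')(dy), \tag{13}$$

and the right side is a product measure.

Thus, if $(A_1,A_2)\sim\eta$, then $A_1$ and $A_2$ are independent, and so are $A_1+QA_2$ and $A_1-QA_2$ for every $Q$. Applying (F4) to linear functionals shows that $A_1$ and $A_2$ are Gaussian. The vanishing cross-covariances give

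$$\mathrm{Cov}(A_1)=Q\,\mathrm{Cov}(A_2)\,Q^\top$$

for all signed permutations $Q$. Hence $\eta$ has covariance $v\,\mathrm{Id}$ for some $v\ge0$.

By (8) and lower semicontinuity, $\mathrm{KL}(\rho_1\|P)<\infty$ almost surely, so $v>0$. Taking $H'=H$ in (13), we obtain, for $i=1,2$,

$$\rho_i(dx)=P_{s,h_i}(dx):=\frac{e^{\langle h_i,x\rangle-s\|x\|^2/2}}{\zeta(s,h_i)}P(dx). \tag{14}$$

Here $\zeta$ is the normalizer, and $s=1/v-2\xi$ is common to both indices. The measure $P_{s,h}$ determines $(s,h)$.

**Step 4: The law of the posterior.** The limit sequence $(\rho_i)$ is exchangeable. By de Finetti's theorem, it is conditionally i.i.d. given a random law $\Theta$. Since $\rho_1$ and $\rho_2$ have the same parameter $s$, this parameter is constant under $\Theta$.

For bounded continuous $f$, before taking the limit,

$$\frac1j\sum_{i\le j}\rho_i(f)=\mathbb E\Big[\frac1j\sum_{i\le j}f(Y_{t+i})\,\Big|\,\mathcal F_t\Big].$$

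By Jensen's inequality and (9), the limit satisfies

$$\mathbb E\Big|\frac1j\sum_{i\le j}\rho_i(f)-P(f)\Big|\le\frac{\|f\|_\infty}{\sqrt j}.$$

Letting $j\to\infty$ over a countable determining class of functions gives $\int\rho\,\Theta(d\rho)=P$ almost surely.

Fix such a $\Theta$, and let $\chi$ be the corresponding law of $h$. By (14),

$$\int e^{\langle h,x\rangle}\frac{\chi(dh)}{\zeta(s,h)}=e^{s\|x\|^2/2}\quad\text{for almost every }x .$$

The left side is convex and finite almost everywhere. It is therefore finite and continuous everywhere, so the identity holds for all $x$. Convexity forces $s\ge0$.

Uniqueness of Laplace transforms now gives $\chi=\zeta(s,\cdot)\,\mathcal N(0,s\,\mathrm{Id})$. This is the law of $sX'+\sqrt sN$ for $X'\sim P$, and $P_{s,h}$ is the posterior of $X'$ given that observation. Consequently,

$$\int\mathrm{KL}(\rho\|P)\,\Theta(d\rho)=I_P(s),\qquad\int\mathrm{Var}(\rho)\,\Theta(d\rho)=M_P(s). \tag{15}$$

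The first two claims follow from (8), (15) and lower semicontinuity.

**Step 5: Finite codebooks.** Suppose that $|\mathcal Z|\le e^{rL}$, and return to finite $L$. Conditionally on $(\phi,U,V,Y_{\le t})$, let $\mu$ be the law of $Y_{>t}$. Let $\varpi_z$ be the conditional probability of $Z=z$, and let $\mu_z$ be the law of $Y_{>t}$ given also $Z=z$.

Since $\varpi_z\mu_z\le\mu$,

$$\sum_{i\le L-t}\mathrm{KL}(\rho_i\|P)\le\mathrm{KL}(\mu_Z\|P^{\otimes(L-t)})\le\log\frac1{\varpi_Z}+\int\log_+\frac{d\mu}{dP^{\otimes(L-t)}}\,d\mu_Z .$$

The last term has expectation at most $\mathbb E\,\mathrm{KL}(\mu\|P^{\otimes(L-t)})+1\le\kappa+1$. Also $\mathbb Q(\varpi_Z\le e^{-rL-u})\le e^{-u}$, so $\mathbb E(\log(1/\varpi_Z)-rL)_+\le1$.

Fix $A>0$ and set $K_i:=\min\{\mathrm{KL}(\rho_i\|P),A\}$. We obtain

$$\mathbb E\Big(\frac1{L-t}\sum_{i\le L-t}K_i-r\Big)_+\le\frac{\kappa+2+rt}{L-t}\to0 .$$

By exchangeability, $K_1,\dots,K_j$ are a sample without replacement from all the $K_i$. Their average differs from the full average by at most $A/\sqrt j$ in expectation. Lower semicontinuity then gives, in the limit,

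$$\mathbb E\Big(\frac1j\sum_{i\le j}K_i-r\Big)_+\le\frac A{\sqrt j}.$$

Let $j\to\infty$ and then $A\to\infty$. By (15), $I_P(s)\le r$ almost surely. ∎

### C.3 Completing the proof

Suppose that (a) or (b) fails for every $c$ and $L_0$. By Lemma 1, there is a sequence of counterexamples with $L\to\infty$ and $I(\phi;U)=o(d^2)$. By Lemma 2, $\kappa=o(L)$.

In both cases $\mathbb E\mathsf R=O(L)$. For (a), this follows from the assumed failure of the bound. For (b), it follows from $\mathsf R\le\log|\mathcal Z|$. Proposition 1 then gives, respectively,

$$\liminf\frac{\mathbb E\mathcal L_\beta}L\ge\mathbb E[I_P(s)+\beta M_P(s)]\ge\mathcal L_\beta^{\rm G}(P),\qquad \liminf\frac{\mathbb E\mathsf D}L\ge\mathbb EM_P(s)\ge D^{\rm G}_P(r).$$

Each is a contradiction. ∎

## Appendix D. Proof of Theorem 2

### D.1 Encoders that ignore the data

The Gaussian encoder commutes with rotations, which proves the claim for $\mathcal L_\beta$.

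For the finite codebook, choose $s$ and $r'$ with $I_P(s)<r'<r$ and $M_P(s)<D_P^{\rm G}(r)+\epsilon$. This is possible because $M_P$ is continuous and $I_P$ is strictly increasing.

Let $\phi$ be a unit-intensity Poisson process of points $(y,v,t)\in\mathbb R^d\times\mathbb R_+^2$, with independent uniform labels in $\{1,\dots,\lfloor e^{rL}\rfloor\}$. Let $\varphi$ be the standard Gaussian density. Given $x$, the encoder selects the point with the smallest $t$ among those with $v\le\varphi(y-\sqrt sx)$, and outputs its label. The selected point has $y\sim\mathcal N(\sqrt sx,\mathrm{Id})$ and $t\sim\mathrm{Exp}(1)$.

Let $\psi$ be the density of $\sqrt sX+N$. Call a point a *candidate* if $t\le L$ and $v\le e^{r'L}\psi(y)$. At the selected point, the law of large numbers gives

$$\frac1L\log\frac{\varphi(y-\sqrt sX)}{\psi(y)}\to I_P(s)$$

in probability. The selected point is therefore a candidate with probability $1-o(1)$. The expected number of candidates is $Le^{r'L}$, so another candidate shares its label with probability $o(1)$.

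If exactly one candidate has the received label, the decoder outputs $\mathbb E[X|\sqrt sX+N=y]$ at that candidate, provided its squared norm is at most $2\mathbb E\|X\|^2$. Otherwise it outputs zero. The norm condition holds at the selected point with probability $1-o(1)$, again by the law of large numbers.

Since $\|X\|^2/L$ is uniformly integrable, all failures contribute $o(L)$. The distortion is at most $LM_P(s)+o(L)$, uniformly in $U$. ∎

### D.2 Encoders at the threshold

We first construct a model for $P^{\otimes L}$.

- **For $\mathcal L_\beta$.** Quantize the reconstruction of a nearly optimal encoder for $P$ to finitely many points $e_j$, with probabilities $\pi_j$. Encode each component by $q(j|y)\propto\pi_je^{-\beta\|y-e_j\|^2}$, which is optimal for this prior and decoder. Its loss is $-\log\sum_j\pi_je^{-\beta\|y-e_j\|^2}$.
- **For $\mathsf D$.** Shannon's source coding theorem gives a fixed block length $l$ and a codebook of size at most $e^{rl}$, with distortion per component at most $D_P^*(r)+\epsilon/4$. Apply nearest-neighbor encoding to each block, and reconstruct leftover components as zero.

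In either case, for large $L$, the expected loss can be made within $\epsilon L/2$ of the benchmark. The loss at $y\in\mathbb R^d$ is a multiple of $\|y\|^2$ plus an $A\sqrt L$-Lipschitz function $f(y)$, where $A$ does not depend on $L$.

We apply this model in a learned basis $\phi\in SO(d)$. The quadratic term does not depend on $\phi$. Define

$$\mathcal E(\phi):=\mathbb E_{\mathcal D_U}f(\phi^\top X),\qquad \hat{\mathcal E}_S(\phi):=\frac1n\sum_{i=1}^nf(\phi^\top S_i).$$

Draw $\phi$ from $\mu_S(d\phi)\propto e^{-\gamma\hat{\mathcal E}_S(\phi)}\nu(d\phi)$, and let $\mathrm{gen}:=\mathbb E[\mathcal E(\phi)-\hat{\mathcal E}_S(\phi)]$. For an independent copy $S'$ of $S$, convexity gives

$$\mathcal I_U\le\mathbb E\,\mathrm{KL}(\mu_S\|\mu_{S'})=\gamma\,\mathrm{gen},$$

because the log-normalizers cancel in expectation. By (F2) and (F3), $\mathrm{gen}\le\sqrt{2C_PA^2L\,\mathcal I_U/n}$. Hence

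$$\mathcal I_U\le\frac{2C_PA^2L\gamma^2}n,\qquad 0\le\mathrm{gen}\le\frac{2C_PA^2L\gamma}n . \tag{16}$$

For $\delta\le1$, the group $SO(d)$ has a $\delta$-net of size at most $(3/\delta)^{d^2}$ in operator norm. By invariance, the $\delta$-ball around $U$ has Haar measure at least $(\delta/3)^{d^2}$. On this ball, $\mathcal E\le\mathcal E(U)+A'\delta L$ for a constant $A'$.

Compare $\mu_S$ with the uniform law on this ball in the Gibbs variational principle. This gives

$$\mathbb E\,\mathcal E(\phi)\le\mathcal E(U)+A'\delta L+\frac{d^2\log(3/\delta)}\gamma+\mathrm{gen}.$$

Choose $\delta$ small, then $\gamma=C_1d$ with $C_1$ large, and finally $n\ge Cd$ with $C$ large. Each of the last three terms is then at most $\epsilon L/6$. The information and generalization bounds follow from (16). ∎

## Appendix E. Proofs for Section 4

### E.1 Proof of Theorem 3

Let $\hat X\sim g\#\pi$. Define $\pi^\circ$ as the law of $(u,\sqrt{2\beta u}\,\hat X+N)$, and $g^\circ$ as the posterior mean of $\hat X$ given this pair. Fix $x$, and write

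$$J_x(s):=\mathrm{KL}\big(\mathrm{Law}(\sqrt sx+N)\,\|\,\mathrm{Law}(\sqrt s\hat X+N)\big)=-\mathbb E_N\log\mathbb E_{\hat X}\,e^{\sqrt s\langle N,\hat X-x\rangle-s\|\hat X-x\|^2/2}.$$

Since $\hat X$ is bounded, we may differentiate and integrate by parts in $N$. The posterior second moments cancel, leaving

$$J_x'(s)=\tfrac12\,\mathbb E_N\|x-m_s(\sqrt sx+N)\|^2,\qquad m_s(y):=\mathbb E[\hat X\,|\,\sqrt s\hat X+N=y].$$

Next, apply data processing to the joint laws $q(dz|x)\,\mathcal N(\sqrt sx,\mathrm{Id})$ and $\pi(dz)\,\mathcal N(\sqrt sg(z),\mathrm{Id})$. This gives

$$J_x(s)\le\mathrm{KL}(q(\cdot|x)\|\pi)+\frac s2\,\mathbb E_{q(Z|x)}\|x-g(Z)\|^2. \tag{17}$$

Put $J(u):=J_x(2\beta u)$. Given $u$, the KL term of the new model is $J(u)$, and its weighted reconstruction term is $J'(u)$. Since $J(0)=0$,

$$\ell_\beta(x;q^\circ,\pi^\circ,g^\circ)=\frac1{e-1}\int_0^1e^u\{J(u)+J'(u)\}\,du=\frac e{e-1}J(1).$$

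Now (17) proves (3).

Bounded decoders approach $\mathcal L_\beta^*(P)$ by truncation. For each $u$, the expected loss of the new model is at least $\mathcal L_\beta^{\rm G}(P)$. Averaging (3) therefore proves the first inequality in (4).

Inequality (17) does not require boundedness. Averaging it shows that every encoder satisfies $I_P(s)\le\mathsf R+s\mathsf D/2$. For any $D>D_P^*(r)$, take $s=2(a-1)r/D$. Then $I_P(s)\le ar$, and concavity of $I_P$ gives

$$M_P(s)\le\frac{2I_P(s)}s\le\frac a{a-1}D .$$

Letting $D\downarrow D_P^*(r)$ proves the second inequality. ∎

### E.2 Proof of Theorem 4

**Sources with a prescribed information curve.** Fix finitely many pairs $w_j,\theta_j>0$, and let $\Lambda\to\infty$. Take independent blocks, where block $j$ is $\sqrt{2w_j\Lambda/\theta_j}$ times a uniformly chosen basis vector in dimension $k_j=\lceil e^{w_j\Lambda}\rceil$.

The Gaussian mutual information of block $j$ is at most $\min\{sw_j\Lambda/\theta_j,\log k_j\}$. For $s>\theta_j$, the largest coordinate of its Gaussian observation identifies the basis vector with probability tending to one. By Fano's inequality, the information is then $(w_j+o(1))\Lambda$. Concavity gives the matching lower bound for $s\le\theta_j$.

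Center the concatenated blocks, and add isotropic Gaussian noise of total variance one. This changes the mutual information at $s$ by at most $s/2$. The resulting $P$ satisfies Assumption 1, and locally uniformly in $s$,

$$\frac{I_P(s)}\Lambda\to F(s):=\sum_jw_j\min\{s/\theta_j,1\}. \tag{18}$$

Every nondecreasing, concave, eventually constant function with finitely many linear pieces and $F(0)=0$ has this form.

Consider the encoder that samples, from their posterior, the indices of the blocks with $\theta_j\le1$. It has

$$\mathsf R\le\sum_{\theta_j\le1}\log k_j,\qquad \mathsf D\le1+2\Lambda\sum_{\theta_j>1}\frac{w_j}{\theta_j}. \tag{19}$$

**The constant $e/(e-1)$.** By rescaling the data, assume that $\beta=1/2$. Then (19) gives $\mathcal L_\beta^*(P)\le\Lambda F(1)+O(1)$.

On the other hand, $\mathcal L^{\rm G}_\beta(P)=\inf_s\{I_P(s)+I_P'(s)\}$. Bound the derivative below by forward difference quotients and use (18). This gives

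$$\liminf\frac{\mathcal L_\beta^{\rm G}(P)}\Lambda\ge\inf_s\{F(s)+F_+'(s)\}.$$

Near-minimizers that tend to infinity also obey this bound, because $I_P$ is increasing and $F$ is eventually constant.

Fix an integer $l\ge2$. Let $F$ have slope $(1-1/l)^i$ on $[i/l,(i+1)/l]$ for $0\le i<l$, slope $(1-1/l)^l$ on $[1,2]$, and slope zero afterwards. On each piece, the slope equals one minus the value of $F$ at the left endpoint. Hence $F+F_+'\ge1$ everywhere, while

$$F(1)=1-(1-1/l)^l\to1-1/e .$$

Taking $l$ and then $\Lambda$ large proves the first claim.

**The constant $a/(a-1)$.** Fix $a'>a$, and take

$$F(s)=\min\{s,1\}+(a'-1)\min\{s,2\},\qquad r=\log\lceil e^\Lambda\rceil .$$

By (19), $D_P^*(r)\le2(a'-1)\Lambda+1$. Choose $s_0\in(a/a',1)$. For large $\Lambda$, (18) gives $I_P(s_0)>ar$. Therefore

$$D_P^{\rm G}(ar)\ge M_P(s_0)\ge\frac{2\{I_P(1)-I_P(s_0)\}}{1-s_0}=(2a'+o(1))\Lambda .$$

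The ratio $D_P^{\rm G}(ar)/D_P^*(r)$ is thus at least $a'/(a'-1)-o(1)$. Letting $a'\downarrow a$ completes the proof. ∎
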